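\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{How many squared slack variables\\ does a symmetric cone need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A constraint $g(x)\in\K$ over a symmetric cone can be rewritten as
$g(x)=y\circ y$, but the resulting nonlinear program may have spurious local
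minima. We ask whether this defect disappears when $g(x)$ is written as a sum
of $k$ Jordan squares. We prove that it does if and only if $k\geq d+1$, where
$d$ is the Peirce constant of the cone. The rank plays no role: two squares
suffice for real symmetric matrices of any order, three for complex and five
for quaternionic Hermitian matrices, and nine for the exceptional cone. The
same threshold decides whether the second order necessary condition of the
slack problem yields a KKT point of the conic problem, whether the sum of
squares map has a global H\"older error bound, and whether the slack values
that preserve nondegeneracy are dense. The main tool is a criterion for
membership in a symmetric cone that involves no strict inequality.
\end{abstract}

\section{Introduction}
We study slack variable reformulations of the nonlinear symmetric cone problem
\begin{equation}\label{P1}\tag{P1}
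\begin{array}{ll}
\underset{x\in\R^n}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad g(x)\in\K .
\end{array}
\end{equation}
Here $(\E,\circ)$ is a Euclidean Jordan algebra of rank $r$,
$\K=\{y\circ y\mid y\in\E\}$ is its symmetric cone, and the maps
$f\colon\R^n\to\R$, $h\colon\R^n\to\R^m$, $g\colon\R^n\to\E$ are of class $C^2$.

Louren\c{c}o, Fukuda and Fukushima \cite{LFF18} replaced the conic constraint by
$g(x)=y\circ y$ and used the resulting nonlinear program to derive second order
conditions for \eqref{P1}. The two problems match very well at $y=\sqrt{g(x)}$.
A solver, however, is free to visit the other square roots of $g(x)$, and there
three things can go wrong. A local minimum of the slack problem need not give a
local minimum of \eqref{P1}. A point satisfying the second order necessary
condition need not give a Karush--Kuhn--Tucker (KKT) point of \eqref{P1}.
Finally, the linear independence constraint qualification (LICQ) may fail
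although $x$ is nondegenerate. The first two phenomena were exhibited for
semidefinite constraints by Ding and Wright, see Examples B.1 and 3.1 in
\cite{DW25} and also the addendum to the arXiv version of \cite{LFF18}. None
of the three occurs for the nonnegative orthant, a case studied in \cite{DW23}.

For semidefinite constraints, Ding and Wright showed that local minima and
second order points are preserved if one writes $g(x)=FF^\top$ with a
nonsymmetric matrix $F$. This remedy leaves the Jordan algebra, and its
analogue for other cones requires a representation of $\E$ by symmetric
matrices. For second order cones such representations are Clifford modules,
whose dimension is exponential, and the exceptional algebra has none. Within
$\E$, the natural thing to try is to use more squares:
\begin{equation}\label{P2}\tag{P2}
\begin{array}{ll}
\underset{x\in\R^n,\ y\in\E^k}{\mbox{minimize}} & f(x)\\
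\mbox{subject to} & h(x)=0,\quad g(x)=S(y):=y_1\circ y_1+\cdots+y_k\circ y_k .
\end{array}
\end{equation}
The additional squares do not change the set of feasible $x$. Do they repair
the reformulation, and if so, how many are needed?

The answer depends only on the \emph{Peirce constant} $d$, the largest
dimension of an off-diagonal Peirce space of $\E$. Theorem~\ref{thm:main} shows
that each of the following properties holds if and only if $k\geq d+1$.
\begin{enumerate}
\item For all $f,g,h$, local minima of \eqref{P2} give local minima of \eqref{P1}.
\item For all $f,g,h$, KKT points of \eqref{P2} that satisfy the second order
necessary condition give KKT points of \eqref{P1}.
\item There is a constant $C$ such that
$\operatorname{dist}(y,S^{-1}(z))\leq C\norm{S(y)-z}^{1/2}$ for all $y\in\E^k$
and $z\in\K$.
\item In every fiber $S^{-1}(z)$, the \emph{regular roots} are dense. At these
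points LICQ is equivalent to nondegeneracy, and the second order necessary
conditions of the two problems agree.
\end{enumerate}
No constraint qualification, strict complementarity or genericity is assumed.
Table~\ref{tab} lists the resulting numbers. That $d$ squares are too few can be
seen on a face of rank two. Most of the work goes into showing that higher rank
never calls for more than $d+1$.

\begin{table}[ht]
\centering
\caption{The number of squares needed. Matrices have any order $r\geq2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Cone & $d$ & Squares\\
\midrule
nonnegative orthant & $0$ & $1$\\
real positive semidefinite matrices & $1$ & $2$\\
complex positive semidefinite matrices & $2$ & $3$\\
quaternionic positive semidefinite matrices & $4$ & $5$\\
exceptional cone of dimension $27$ & $8$ & $9$\\
second order cone of dimension $N\geq3$ & $N-2$ & $N-1$\\
\bottomrule
\end{tabular}
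\end{table}

Everything rests on a membership criterion. Theorem 3.3 of \cite{LFF18} says
that an element $\lambda$ with $\lambda\circ y=0$ belongs to $\K$ if the form
$\inner{\lambda}{w\circ w}$ is positive \emph{definite} on
$\{w\mid y\circ w=0\}$. We show that with $d+1$ squares positive
\emph{semidefiniteness} is enough, and we prove this in a quantitative form
that is uniform in $y$.

Apart from \cite{LFF18,DW25}, the closest work concerns low rank
factorizations. Since $S(y)$ is a linear function of
$\sum_\ell y_\ell\otimes y_\ell$, problem \eqref{P2} is a Burer--Monteiro
factorization of rank $k$ of a problem over matrices of order $\dim\E$. The
general guarantees for such factorizations \cite{BM05,BVB20} ask for a rank
that grows with the order of the matrices or with the number of constraints. A
constant rank suffices in the result of Legat, Yuan and Parrilo \cite{LYP23} on
least squares approximation by sums of two squares of univariate polynomials.
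Blekherman, Sinn, Velasco and Zhang \cite{BSVZ} showed that this fails on most
other varieties of minimal degree, and their Theorem~1.4 tests for spurious
points with the same kind of restricted quadratic form that we use. Those
papers square polynomials rather than elements of a Jordan algebra. The
connection between openness of a parametrization and preservation of local
minima is treated in general by Levin, Kileel and Boumal \cite{LKB}.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:crit} proves the
membership criterion. Section~\ref{sec:kkt} compares KKT points and local
minima, and Section~\ref{sec:cq} compares constraint qualifications and second
order conditions. Section~\ref{sec:few} shows that the threshold is exact.
Section~\ref{sec:conc} discusses limitations and open questions.

\section{Preliminaries}\label{sec:prel}
\subsection{Euclidean Jordan algebras}
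We use standard facts from Chapters II--IV of \cite{FK94}. The unit of $\E$ is
$e$, and the inner product is $\inner{a}{t}=\tr(a\circ t)$, so that primitive
idempotents have norm one. We write $a^2=a\circ a$, $L_at=a\circ t$ and
$P_a=2L_a^2-L_{a^2}$. These operators are self-adjoint. For an idempotent $c$,
the space $\E$ is the orthogonal sum of the eigenspaces $V(c,1)$, $V(c,1/2)$,
$V(c,0)$ of $L_c$. The first and the last are subalgebras whose product is zero.

Every $a\in\E$ has a spectral decomposition $a=\sum_{i=1}^r\sigma_ic_i$ with a
Jordan frame $c_1,\dots,c_r$. The \emph{support} of $a$ is the sum of the $c_i$
with $\sigma_i\neq0$, and the \emph{rank} of $a$ is their number. The frame
gives the orthogonal Peirce decomposition $\E=\bigoplus_{i\leq j}V_{ij}$, where
$V_{ii}=\R c_i$ and $V_{ij}=V(c_i,1/2)\cap V(c_j,1/2)$ for $i\neq j$. We have
\begin{equation}\label{eq:L}
a\circ t=\frac{\sigma_i+\sigma_j}{2}\,t\qquad\text{for } t\in V_{ij},
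\end{equation}
and we use the multiplication rules of \cite[Theorem IV.2.1]{FK94} freely.

The algebra is a direct sum of simple algebras, which we call \emph{blocks}.
If $c_i$ and $c_j$ lie in different blocks, then $V_{ij}=\{0\}$. Within a block,
all $V_{ij}$ with $i\neq j$ have the same dimension, which does not depend on
the frame \cite[Corollary IV.2.6]{FK94}. This is the Peirce constant of the
block, taken to be $0$ for a block of rank one. We denote by $d$ the largest
Peirce constant of a block.

\begin{proposition}\label{prop:aux}
Let $a,t\in\E$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{a\circ t}^2\leq\inner{a^2}{t^2}\leq\norm{a}^2\norm{t}^2$.
\item If $a\in\K$, then $L_a$ is positive semidefinite.
\item If $c$ is an idempotent, $a\in V(c,1)$ and $a'\in V(c,0)$, then
$L_a,L_{a'},L_c$ commute, and $2L_a^2=L_{a^2}$ on $V(c,1/2)$.
\item $P_a$ maps each primitive idempotent to a nonnegative multiple of a
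primitive idempotent.
\end{enumerate}
\end{proposition}
\begin{proof}
Items (i)--(iii) follow from \eqref{eq:L} and
$\inner{a^2}{t^2}=\inner{t}{L_{a^2}t}$; in (iii) we use a frame common to $a$,
$a'$ and $c$. For invertible $a$, the map $P_a$ is an automorphism of $\K$, so
it permutes the extreme rays, which are spanned by the primitive idempotents
\cite[Propositions III.2.2 and IV.3.2]{FK94}. Item (iv) follows by continuity.
\end{proof}

We also need a form of Ky Fan's inequality.

\begin{lemma}\label{lem:fan}
Let $a=a'+a''$, where $a''\in\K$ and $a'$ is a sum of $s$ nonnegative multiples
of primitive idempotents. If $\sigma_1\geq\dots\geq\sigma_r$ are the
eigenvalues of $a$, then $\sum_{i>s}\sigma_i\leq\tr a''$.
\end{lemma}
\begin{proof}
Let $c$ be the support of $a'$, and obtain $u$ from $a'$ by raising the nonzero
eigenvalues to the power $-1/2$. Then $c=P_ua'$, so
Proposition~\ref{prop:aux}(iv) gives $c=\sum_{j=1}^s\tau_jc'_j$ with
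$\tau_j\geq0$ and primitive idempotents $c'_j$. Since
$\tau_j\leq\inner{c}{c'_j}\leq1$, we get $\tr c\leq s$. For a frame
$c_1,\dots,c_r$ of $a$, the numbers $\inner{c}{c_i}$ lie in $[0,1]$ and add up to
$\tr c$. Hence
$\tr a'=\inner{c}{a'}\leq\inner{c}{a}\leq\sum_{i\leq s}\sigma_i$, which is the
claim.
\end{proof}

\subsection{Optimality conditions}
For $y,w\in\E^k$ and $\lambda\in\E$, put
\[
y\bullet w=\sum_{\ell=1}^k y_\ell\circ w_\ell\in\E,\qquad
\lambda\circ y=(\lambda\circ y_1,\dots,\lambda\circ y_k)\in\E^k .
\]
Operators on $\E$ and Peirce projections act on tuples componentwise. We have
$\norm{y\bullet w}\leq\norm{y}\norm{w}$ and
\[
S(y+w)=S(y)+2\,y\bullet w+S(w),\qquad
\inner{\lambda}{y\bullet w}=\inner{\lambda\circ y}{w}.
\]
In particular $\inner{\lambda}{S(y)}=\inner{y}{L_\lambda y}$, so
Proposition~\ref{prop:aux}(ii) shows that
\begin{equation}\label{eq:compl}
\inner{\lambda}{S(y)}=0\iff\lambda\circ y=0\qquad\text{whenever }\lambda\in\K .
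\end{equation}
We call $y$ a \emph{root} of $z$ if $S(y)=z$.

Let $L(x,\mu,\lambda)=f(x)-\inner{h(x)}{\mu}-\inner{g(x)}{\lambda}$. A \emph{KKT
triple} $(x,\mu,\lambda)$ of \eqref{P1} consists of a feasible $x$ and
multipliers with
\[
\nabla_xL(x,\mu,\lambda)=0,\qquad\lambda\in\K,\qquad\inner{\lambda}{g(x)}=0 .
\]
A \emph{KKT quadruple} $(x,y,\mu,\lambda)$ of \eqref{P2} consists of a feasible
$(x,y)$ and multipliers with $\nabla_xL(x,\mu,\lambda)=0$ and
$\lambda\circ y=0$. It satisfies the second order necessary condition if
\begin{equation}\label{SONC}\tag{SONC}
\inner{\nabla_x^2L(x,\mu,\lambda)v}{v}+2\inner{\lambda}{S(w)}\geq0
\end{equation}
for all $(v,w)\in\R^n\times\E^k$ with $Jh(x)v=0$ and $Jg(x)v=2\,y\bullet w$, where
$J$ denotes the Jacobian. For a KKT triple of \eqref{P1}, the condition
SONC-NSCP of \cite[Proposition 6.2]{LFF18} is \eqref{SONC} with $k=1$ and
$y=\sqrt{g(x)}$.

The \emph{index} of a quadratic form is the largest dimension of a subspace on
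which the form is negative definite.

\section{A non-strict criterion for membership in $\K$}\label{sec:crit}
Given $\lambda\notin\K$ with $\lambda\circ y=0$, we look for $w$ with
$y\bullet w=0$ and $\inner{\lambda}{S(w)}<0$. The essential case is that of a
difference of two orthogonal idempotents, and we treat it first.

Fix a block with Peirce constant $d_0$, and orthogonal idempotents $c_+,c_-$ in
it, of ranks $p\geq0$ and $q\geq1$. Put
\[
V_\pm=V(c_\pm,1),\qquad W=V(c_+,1/2)\cap V(c_-,1/2).
\]
Then $W\circ W\subseteq V_+\oplus V_-$ and $W\circ V_\pm\subseteq W$. Subscripts
$\pm$ denote components in $V_\pm$. Fix $b\in W^k$ and write $S(b)=z_++z_-$.
Since $P_{b_\ell}c_\mp=b_\ell^2-b_\ell^2\circ c_\mp=(b_\ell^2)_\pm$, we have
\begin{equation}\label{eq:z}
z_\pm=\sum_{\ell=1}^kP_{b_\ell}c_\mp\in\K .
\end{equation}
Take spectral decompositions in $V_+$ and $V_-$,
\[
z_+=\sum_{i=1}^p\alpha_ic_i^+,\qquad z_-=\sum_{j=1}^q\beta_jc_j^-,
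\]
with $\alpha_1\geq\dots\geq\alpha_p\geq0$ and $\beta_1\geq\dots\geq\beta_q\geq0$.
The first lemma says that the $\alpha_i$ cannot dominate the $\beta_j$ too often.

\begin{lemma}\label{lem:count}
Suppose that $k\geq2$, $\beta_q>0$ and $1\leq\kappa<1+1/q$. Then
\[
\#\{(i,j)\mid\kappa\alpha_i\geq\beta_j\}\leq q+k\binom q2 .
\]
\end{lemma}
\begin{proof}
Let $0\leq s<q$. In \eqref{eq:z}, split $c_-$ into $\sum_{j\leq s}c_j^-$ and
$\sum_{j>s}c_j^-$. The first part contributes to $z_+$ a sum of $ks$
nonnegative multiples of primitive idempotents. The second contributes an
element of $\K$ of trace $\sum_{j>s}\beta_j$, because
$\tr P_{b_\ell}c_j^-=\inner{b_\ell^2}{c_j^-}$. By Lemma~\ref{lem:fan},
\begin{equation}\label{eq:tail}
\sum_{i>ks}\alpha_i\leq\sum_{j>s}\beta_j .
\end{equation}

Let $n_j=\#\{i\mid\kappa\alpha_i\geq\beta_j\}$, which is nondecreasing in $j$.
We claim that $n_{s+u}\leq ks+u$ for some $u\in\{1,\dots,q-s\}$. Otherwise
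$\kappa\alpha_{ks+u+1}\geq\beta_{s+u}$ for all these $u$, and consequently also
$\kappa\alpha_{ks+1}\geq\beta_{s+1}$. Adding these inequalities gives
\[
\kappa\sum_{i>ks}\alpha_i\geq\beta_{s+1}+\sum_{j>s}\beta_j
\geq\Big(1+\frac1q\Big)\sum_{j>s}\beta_j ,
\]
which contradicts \eqref{eq:tail}, as the last sum is positive.

For $u$ as in the claim, monotonicity and $k\geq2$ yield
\[
\sum_{j=s+1}^{s+u}n_j\leq ksu+u^2\leq ksu+u+k\binom u2
=\sum_{j=s+1}^{s+u}\big(1+k(j-1)\big).
\]
Starting from $s=0$, we can partition $\{1,\dots,q\}$ into intervals of this
kind. Summing over them finishes the proof.
\end{proof}

\begin{lemma}\label{lem:id}
For all $t\in W$ and $\eta\geq0$,
\[
\norm{(t\circ b)_+}^2-(1+\eta)\norm{(t\circ b)_-}^2
\geq\tfrac14\inner{t^2}{(2-\eta)z_--(2+3\eta)z_+}.
\]
\end{lemma}
\begin{proof}
The linearized Jordan identity
$[L_t,L_{b_\ell^2}]+2[L_{b_\ell},L_{t\circ b_\ell}]=0$, see
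\cite[Proposition II.1.1]{FK94}, applied to $t$ reads
\[
b_\ell^2\circ t^2+2(t\circ b_\ell)^2
=t\circ(b_\ell^2\circ t)+2\,b_\ell\circ\big((t\circ b_\ell)\circ t\big).
\]
The right side is orthogonal to $c_+-c_-$, because $(c_+-c_-)\circ W=\{0\}$.
Taking the inner product with $c_+-c_-$ and summing over $\ell$, we find
\begin{equation}\label{eq:id}
\norm{(t\circ b)_+}^2-\norm{(t\circ b)_-}^2=\tfrac12\inner{t^2}{z_--z_+}.
\end{equation}
By Proposition~\ref{prop:aux}(i), the sum of the two squared norms is at most
$\inner{t^2}{z_++z_-}$. Hence
$\norm{(t\circ b)_-}^2\leq\frac14\inner{t^2}{3z_++z_-}$. Subtracting $\eta$ times
this inequality from \eqref{eq:id} gives the result.
\end{proof}

We can now count negative directions. The threshold arises because the terms
that are quadratic in $q$ cancel in \eqref{eq:cancel} below.

\begin{proposition}\label{prop:index}
Let $k\geq d_0+1$ and $\eta=1/(2r)$. On the space of all
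$w\in(V_+\oplus V_-)^k$ with $b\bullet w=0$, the quadratic form
\[
(1+\eta)\norm{w_+}^2-\norm{w_-}^2
\]
has index at least one. If $\beta_q>0$, its index is at least $(k-d_0)q+\nu$,
where $\nu=\dim\{t\in W\mid t\circ b=0\}$.
\end{proposition}
\begin{proof}
If $\beta_q=0$, then $c_q^-\circ b=0$ by \eqref{eq:compl}, and we take
$w=(c_q^-,0,\dots,0)$. So let $\beta_q>0$. Then $W\neq\{0\}$, whence
$q\leq r-1$, $d_0\geq1$ and $k\geq2$.

Let $X=(V_+\oplus V_-)^k$, and define $A\colon X\to X$ and $M\colon X\to W$ by
$Aw=(1+\eta)w_+-w_-$ and $Mw=b\bullet w$. We must bound the index of
$\inner{w}{Aw}$ on $\ker M$. The adjoint of $M$ is $M^*t=t\circ b$, so $M$ has
rank $\dim W-\nu$. Put
\[
\kappa=\frac{2+3\eta}{2-\eta}=1+\frac{4}{4r-1}<1+\frac1q .
\]
The space $W$ is the orthogonal sum of the spaces
$W_{ij}=V(c_i^+,1/2)\cap V(c_j^-,1/2)$, each of dimension $d_0$. For
$t=\sum t_{ij}\in W$, Lemma~\ref{lem:id} and \eqref{eq:L} give
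\[
(1+\eta)\inner{M^*t}{A^{-1}M^*t}\geq
\frac{2-\eta}{8}\sum_{i,j}(\beta_j-\kappa\alpha_i)\norm{t_{ij}}^2 .
\]
Let $W'$ be the sum of those $W_{ij}$ with $\beta_j>\kappa\alpha_i$. The
inequality shows that $A^{-1}M^*$ is injective on $W'$ and that
$\inner{w}{Aw}$ is positive definite on $A^{-1}M^*W'$. The $A$-orthogonal
complement of this subspace is $X'=\{w\in X\mid Mw\perp W'\}$. By Sylvester's law
of inertia, the index on $X'$ equals the index on $X$, which is $k\dim V_-$.

The codimension of $\ker M$ in $X'$ is $\dim W-\nu-\dim W'$, and restriction to a
subspace lowers the index by at most the codimension. Moreover,
$\dim V_-=q+d_0\binom q2$, and Lemma~\ref{lem:count} bounds $\dim W-\dim W'$.
Thus the index on $\ker M$ is at least
\begin{equation}\label{eq:cancel}
k\Big(q+d_0\binom q2\Big)-d_0\Big(q+k\binom q2\Big)+\nu=(k-d_0)q+\nu ,
\end{equation}
as claimed.
\end{proof}

Passing from a form on $\ker M$ to the dual form $MA^{-1}M^*$ is a classical
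device, see for instance \cite{CC84}. We now turn to arbitrary $\lambda$ and $y$.

\begin{theorem}\label{thm:crit}
Let $k\geq d+1$ and $y\in\E^k$. If the smallest eigenvalue of $\lambda\in\E$ is
$-\sigma<0$, then there is $w\in\E^k$ with $\norm{w}=1$ and
\[
\inner{\lambda}{S(w)}\leq-\frac{\sigma}{10r},\qquad
\norm{y\bullet w}\leq\frac{20r^2}{\sigma}\norm{\lambda\circ y}.
\]
\end{theorem}
\begin{proof}
By scaling, we may assume $\sigma=1$. Write $\lambda=\sum\lambda_ic_i$ with
$\lambda_1=-1$, and put $\gamma=1/(10r^2)$. Call two indices $i,j$ adjacent if
$c_i,c_j$ lie in the same block and $\big||\lambda_i|-|\lambda_j|\big|<\gamma$.
Let $I$ be the connected component of the index $1$. Then
\begin{equation}\label{eq:cluster}
\big||\lambda_i|-1\big|\leq r\gamma=\frac1{10r}\qquad\text{for }i\in I .
\end{equation}
Let $c_\pm$ be the sum of the $c_i$ with $i\in I$ and $\pm\lambda_i>0$, and define
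$V_\pm$ and $W$ as before. Decompose $y=b+y'+y''$ orthogonally, where $b$ is the
component in $W^k$ and $y''$ is the component in $V(c_++c_-,0)^k$. The nonzero
Peirce components of $y'$ lie in spaces $V_{ij}$ with $i\in I$ and $c_j$ in the
same block, where either $j\notin I$ or $\lambda_i\lambda_j>0$. In both cases
$|\lambda_i+\lambda_j|\geq\gamma$. So \eqref{eq:L} gives
$\norm{y'}\leq(2/\gamma)\norm{\lambda\circ y}$.

Proposition~\ref{prop:index} provides a unit vector $w\in(V_+\oplus V_-)^k$ with
$b\bullet w=0$ and $(1+\eta)\norm{w_+}^2<\norm{w_-}^2$. As $y''\bullet w=0$, we get
$\norm{y\bullet w}\leq\norm{y'}\leq20r^2\norm{\lambda\circ y}$. Also
$\norm{w_+}^2<1/(2+\eta)$, so \eqref{eq:L} and \eqref{eq:cluster} yield
\[
\inner{w}{L_\lambda w}\leq\norm{w_+}^2-\norm{w_-}^2+\frac1{10r}
\leq-\frac1{4r+1}+\frac1{10r}\leq-\frac1{10r}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:crit}
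Let $k\geq d+1$, $y\in\E^k$ and $\lambda\circ y=0$. Then $\lambda\in\K$ if and
only if $\inner{\lambda}{S(w)}\geq0$ for every $w\in\E^k$ with $y\bullet w=0$.
\end{corollary}
\begin{proof}
Necessity follows from the self-duality of $\K$, and sufficiency from
Theorem~\ref{thm:crit}.
\end{proof}

\section{Comparison of KKT points and local minima}\label{sec:kkt}
For one square, Proposition 4.3 of \cite{LFF18} recovers a KKT triple from the
second order \emph{sufficient} condition, which forces strict complementarity.
With $d+1$ squares the necessary condition is enough.

\begin{proposition}\label{prop:kkt}
Let $k\geq d+1$. If a KKT quadruple $(x,y,\mu,\lambda)$ of \eqref{P2} satisfies
\eqref{SONC}, then $(x,\mu,\lambda)$ is a KKT triple of \eqref{P1}.
\end{proposition}
\begin{proof}
Taking $v=0$ in \eqref{SONC} and using Corollary~\ref{cor:crit}, we obtain
$\lambda\in\K$. Complementarity follows from \eqref{eq:compl}.
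\end{proof}

To compare local minima, we need to know that every point of $\K$ near $S(y)$
has a root near $y$. We prove a global estimate. The argument, which applies
second order conditions to a penalized problem, follows a method familiar from
the theory of abnormal extrema \cite{Ar00}.

\begin{theorem}\label{thm:eb}
Let $k\geq d+1$. For all $\bar y\in\E^k$ and $z\in\K$,
\[
\operatorname{dist}\big(\bar y,S^{-1}(z)\big)\leq1200\,r^4\,\norm{S(\bar y)-z}^{1/2}.
\]
In particular, $S\colon\E^k\to\K$ is an open map.
\end{theorem}
\begin{proof}
Put $\bar\epsilon=\norm{S(\bar y)-z}$ and $\delta=(600r^4)^{-2}$. Let $y$ minimize
the coercive function
\[
\psi(y)=\norm{S(y)-z}+\delta\norm{y-\bar y}^2 ,
\]
and put $\epsilon=\norm{S(y)-z}$. From $\psi(y)\leq\psi(\bar y)$ we get
$\epsilon\leq\bar\epsilon$ and $\norm{y-\bar y}\leq600r^4\sqrt{\bar\epsilon}$. It
suffices to show that $\epsilon\leq\bar\epsilon/4$. Indeed, repeating the step
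then produces a sequence that converges to a root of $z$, with total length at
most $600r^4\sqrt{\bar\epsilon}\,(1+\frac12+\frac14+\cdots)$.

We may assume $\epsilon>0$, so that $\psi$ is smooth near $y$. Let
$\lambda=(S(y)-z)/\epsilon$, which has norm one. The first order condition is
$\lambda\circ y=-\delta(y-\bar y)$, and therefore
\begin{equation}\label{eq:first}
\norm{\lambda\circ y}^2\leq\delta\bar\epsilon .
\end{equation}
The second order condition implies
\begin{equation}\label{eq:second}
\inner{\lambda}{S(w)}+\frac2\epsilon\norm{y\bullet w}^2+\delta\geq0
\qquad\text{whenever }\norm{w}=1 .
\end{equation}
Write $\lambda=\sum\lambda_ic_i$ with $\lambda_1\geq\dots\geq\lambda_r$.

Suppose first that $\lambda_r\leq-1/(2\sqrt r)$. Inserting the vector $w$ of
Theorem~\ref{thm:crit} into \eqref{eq:second} and using \eqref{eq:first}, we obtain
\[
\frac1{20r^{3/2}}\leq3200\,r^5\delta\,\frac{\bar\epsilon}{\epsilon}+\delta
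\leq3201\,r^5\delta\,\frac{\bar\epsilon}{\epsilon}.
\]
Thus $\epsilon\leq64020\,r^{13/2}\delta\bar\epsilon\leq\bar\epsilon/4$.

Suppose now that $\lambda_r>-1/(2\sqrt r)$. Since $\norm\lambda=1$, we have
$\lambda_1\geq1/\sqrt r$, and so $(\lambda_1+\lambda_j)/2\geq1/(4\sqrt r)$ for all
$j$. Let $y_{1j}$ be the component of $y$ in $V_{1j}^k$. From $z\in\K$ and
\eqref{eq:L},
\[
\frac{\epsilon}{\sqrt r}\leq\inner{c_1}{S(y)-z}\leq\inner{y}{L_{c_1}y}
\leq\sum_{j=1}^r\norm{y_{1j}}^2\leq16r\norm{\lambda\circ y}^2 .
\]
By \eqref{eq:first}, $\epsilon\leq16r^{3/2}\delta\bar\epsilon\leq\bar\epsilon/4$.
\end{proof}

The exponent $1/2$ cannot be improved, as the case $\bar y=0$ shows.

\begin{corollary}\label{cor:local}
Let $k\geq d+1$ and let $(x,y)$ be feasible for \eqref{P2}. Then $(x,y)$ is a
local minimum of \eqref{P2} if and only if $x$ is a local minimum of \eqref{P1}.
\end{corollary}
\begin{proof}
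The ``if'' part is clear. Conversely, suppose that $x_j\to x$ are feasible for
\eqref{P1} and $f(x_j)<f(x)$. By Theorem~\ref{thm:eb}, there are roots of $g(x_j)$
that converge to $y$. So $(x,y)$ is not a local minimum.
\end{proof}

This has a consequence for the two augmented Lagrangian methods of
\cite[Section 7]{LFF18}, which are shown there to be equivalent when their
subproblems are solved globally. Fix $\mu,\lambda$ and $\rho>0$, and put
\[
\mathfrak L(x,z)=f(x)-\inner{h(x)}{\mu}+\frac\rho2\norm{h(x)}^2
-\inner{g(x)-z}{\lambda}+\frac\rho2\norm{g(x)-z}^2 .
\]
Let $z(x)$ be the projection of $g(x)-\lambda/\rho$ onto $\K$. The method with
slack variables minimizes $\mathfrak L(x,S(y))$, and the method without them
minimizes $\mathfrak L(x,z(x))$. With $d+1$ squares the equivalence survives
local minimization.

\begin{corollary}
Let $k\geq d+1$. Then $(x,y)$ is a local minimum of
$\mathfrak L(\cdot,S(\cdot))$ if and only if $S(y)=z(x)$ and $x$ is a local
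minimum of $\mathfrak L(\cdot,z(\cdot))$.
\end{corollary}
\begin{proof}
As $S$ is continuous and open, the first statement means that $(x,S(y))$ is a
local minimum of $\mathfrak L$ on $\R^n\times\K$. The function
$\mathfrak L(x,\cdot)$ is strictly convex, and its minimizer $z(x)$ over $\K$
depends continuously on $x$. This gives the equivalence.
\end{proof}

\section{Comparison of constraint qualifications and second order conditions}\label{sec:cq}
For $y\in\E^k$, let
\[
\N(y)=\{\lambda\in\E\mid\lambda\circ y=0\},
\]
the orthogonal complement of the range of $w\mapsto y\bullet w$. Let $c$ be the
support of $z=S(y)$. Applying \eqref{eq:compl} to $e-c$ gives $y\in V(c,1)^k$. By
Proposition~\ref{prop:aux}(iii), $\N(y)$ splits along the eigenspaces of $L_c$,
and $2\norm{t\circ y}^2=\inner{t}{L_zt}>0$ for all nonzero $t\in V(c,1/2)$. Hence
\[
\N(y)=\big(\N(y)\cap V(c,1)\big)\oplus V(c,0).
\]

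\begin{definition}
The root $y$ of $z$ is \emph{regular} if $\N(y)=V(c,0)$.
\end{definition}

By \eqref{eq:L}, the root $(\sqrt z,0,\dots,0)$ is regular. The next proposition,
valid for every $k$, shows that all regular roots behave like this one. It is
the counterpart of \cite[Corollary 5.3]{LFF18} and \cite[Theorem 3.2]{DW25}.

\begin{proposition}\label{prop:reg}
Let $x$ be feasible for \eqref{P1} and let $y$ be a regular root of $z=g(x)$.
\begin{enumerate}[label=(\roman*)]
\item LICQ holds at $(x,y)$ if and only if $x$ is nondegenerate.
\item If $(x,\mu,\lambda)$ is a KKT triple, then $(x,y,\mu,\lambda)$ is a KKT
quadruple, and it satisfies \eqref{SONC} if and only if $(x,\mu,\lambda)$
satisfies SONC-NSCP.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) LICQ says that $(\mu,\lambda)\mapsto Jh(x)^*\mu+Jg(x)^*\lambda$ is injective
on $\R^m\times\N(y)$. Nondegeneracy says that it is injective on
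$\R^m\times V(c,0)$, see \cite[Section 5]{LFF18}.

(ii) By \eqref{eq:compl}, $\lambda\in\N(y)=V(c,0)$, so we have a KKT quadruple. The
equation $2\,y\bullet w=a$ is solvable exactly when $a\perp V(c,0)$. We minimize
$2\inner{w}{L_\lambda w}$ over its solutions. The problem splits along the
eigenspaces of $L_c$. The component of $w$ in $V(c,1)^k$ costs nothing, and the
component in $V(c,0)^k$ is best set to zero. Let $H=V(c,1/2)$, let $a'$ be the
component of $a$ in $H$, and define $T\colon H^k\to H$ by $Tw=2\,y\bullet w$. By
Proposition~\ref{prop:aux}, $TT^*=2L_z$ on $H$, and the positive semidefinite
operator $L_\lambda$ commutes with $T$ and $T^*$. Thus the minimum is attained at
$w=T^*(2L_z)^{-1}a'$ and equals $\inner{L_\lambda a'}{L_z^{-1}a'}$, with the
inverse taken on $H$. Neither the solvability condition nor this value depends
on $k$ or on the regular root. Hence \eqref{SONC} does not depend on them either.
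\end{proof}

We now show that with $d+1$ squares every root becomes regular after an
arbitrarily small change that leaves $S(y)$ fixed. We use the following result.

\begin{lemma}[Agrachev and Sachkov, Lemma 20.8 in \cite{AS04}]\label{lem:AS}
Let $Q\colon Y\to Z$ be a homogeneous quadratic map between finite dimensional
Euclidean spaces. Suppose that $\inner{\lambda}{Q(\cdot)}$ has index at least
$\dim Z$ for every nonzero $\lambda\in Z$. Then $Q$ has a zero at which its
derivative is surjective.
\end{lemma}

The space $\N(y)$ may be too large for this hypothesis. We therefore apply the
lemma in a subalgebra that is chosen as small as possible.

\begin{theorem}\label{thm:dense}
Let $k\geq d+1$ and $z\in\K$. The regular roots form an open and dense subset
of $S^{-1}(z)$.
\end{theorem}
\begin{proof}
Openness holds because $\dim\N(\cdot)$ is upper semicontinuous. For density, let
$y$ be a root that is not regular. It suffices to find roots arbitrarily close
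to $y$ at which $\dim\N(\cdot)$ is smaller, since we can then repeat the step.

By \eqref{eq:L}, an element $\sum\lambda_ic_i$ lies in $\N(y)$ exactly when the
Peirce components $y_{ij}$ vanish for all $i,j$ with
$\lambda_i+\lambda_j\neq0$. So the nonzero space $\N(y)\cap V(c,1)$ is closed under
applying an odd function to the eigenvalues, and under taking the component in
a block. Choose a nonzero element of least rank in this space, let $\bar c$ be
its support, and put $\E'=V(\bar c,1)$. Then $\E'$ lies in $V(c,1)$ and in a single
block, and
\[
y=y'+y''\qquad\text{with } y'\in(\E')^k,\quad y''\in V(\bar c,0)^k .
\]
Put
\[
Z=\N(y)\cap\E'=\{\lambda\in\E'\mid\lambda\circ y'=0\},\qquad
Y=\{w\in(\E')^k\mid y'\bullet w=0\},
\]
and let $Q(w)$ be the orthogonal projection of $S(w)$ onto $Z$, for $w\in Y$.

We check the hypothesis of Lemma~\ref{lem:AS}. Let $\lambda\in Z$ be nonzero. By
minimality of the rank, $\lambda$ has support $\bar c$ and all its nonzero
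eigenvalues have the same modulus. After a positive scaling,
$\lambda=c_+-c_-$ with orthogonal idempotents such that $c_++c_-=\bar c$. In the
notation of Section~\ref{sec:crit}, $\E'=V_+\oplus W\oplus V_-$ and
$b:=y'\in W^k$. Every primitive idempotent $c'\in\E'$ satisfies
$\inner{c'}{S(b)}=\inner{c'}{z}>0$. Hence $b\neq0$, both $c_+$ and $c_-$ are
nonzero, and $\beta_q>0$.

Multiplication by $b_\ell$ maps $W$ into $V_+\oplus V_-$ and vice versa, so
\[
Z=(Z\cap W)\oplus\big(Z\cap(V_+\oplus V_-)\big).
\]
Let $a$ belong to the second summand, and let $\tau$ be an eigenvalue of $a_+$ in
$V_+$. Then $a-\tau\lambda\in Z$ has smaller rank than $\bar c$, so
$a=\tau\lambda$. It follows that $\nu=\dim(Z\cap W)=\dim Z-1$. For
$w\in Y\cap(V_+\oplus V_-)^k$ we have
$\inner{\lambda}{Q(w)}=\norm{w_+}^2-\norm{w_-}^2$. By
Proposition~\ref{prop:index}, this form has index at least $1+\nu=\dim Z$.

Lemma~\ref{lem:AS} now gives a zero $\bar w\in Y$ of $Q$ with surjective
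derivative. For $\tau\in\R$, $w\in Y$ and $\xi\in(\E')^k$, we have
\begin{equation}\label{eq:F}
S(y'+\tau w+\tau^2\xi)=S(y')+\tau^2F_\tau(w,\xi),\qquad
F_\tau(w,\xi):=2\,y'\bullet\xi+S(w+\tau\xi).
\end{equation}
The range of $\xi\mapsto y'\bullet\xi$ is the orthogonal complement of $Z$ in
$\E'$. So $F_0$ has a zero $(\bar w,\bar\xi)$ at which its derivative maps onto
$\E'$. By the implicit function theorem, for small $\tau$ the map $F_\tau$ has a
nearby zero $(w_\tau,\xi_\tau)$ with the same property. For $\tau\neq0$, put
$y'_\tau=y'+\tau w_\tau+\tau^2\xi_\tau$. By \eqref{eq:F} and the chain rule,
$S(y'_\tau)=S(y')$ and $\N(y'_\tau)\cap\E'=\{0\}$.

The points $y_\tau=y'_\tau+y''$ are roots of $z$ and tend to $y$ as $\tau\to0$. By
Proposition~\ref{prop:aux}(iii), both $\N(y)$ and $\N(y_\tau)$ split along the three
eigenspaces of $L_{\bar c}$. The dimension of the summand in $\E'$ has dropped from
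$\dim Z\geq1$ to zero. For small $\tau$, the other two dimensions have not
increased, by upper semicontinuity. Hence $\dim\N(y_\tau)<\dim\N(y)$.
\end{proof}

\section{Fewer squares do not suffice}\label{sec:few}
Below the threshold, the reformulation fails even for a well-behaved linear problem.

\begin{proposition}\label{prop:ex}
Let $1\leq k\leq d$. There are an instance of \eqref{P1} with affine data, a
compact feasible set and a strictly feasible point, and a feasible point
$(\bar x,\bar y)$ of \eqref{P2}, such that:
\begin{enumerate}[label=(\alph*)]
\item $\bar x$ is nondegenerate, and is neither a local minimum nor a KKT point
of \eqref{P1};
\item $(\bar x,\bar y)$ is a local minimum of \eqref{P2} and belongs to a KKT
quadruple satisfying \eqref{SONC};
\item no root of $g(\bar x)$ near $\bar y$ is regular.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose a Jordan frame with $\dim V_{12}=d$, and let $\pi$ be the orthogonal
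projection onto $V_{12}$. Put $\bar x=c_1+c_2$ and
$\lambda=c_1-c_2+2(e-\bar x)$, and consider
\[
\underset{x\in\E}{\mbox{minimize}}\ \inner{\lambda}{x}\qquad
\mbox{subject to}\quad\pi x=0,\quad\tr x=2,\quad x\in\K .
\]
The feasible set is compact and contains the interior point $2e/r$ of $\K$.

(a) The map $(\pi,\tr)$ sends $V(\bar x,1)$ onto $V_{12}\times\R$, so $\bar x$ is
nondegenerate. The objective is $0$ at $\bar x$ and $-2$ at the feasible point
$2c_2$. As the problem is convex, (a) follows.

(b) On the space $U=\R(c_1-c_2)\oplus V_{12}$, the Peirce rules give
\begin{equation}\label{eq:spin}
a\circ a'=\tfrac12\inner{a}{a'}\,\bar x .
\end{equation}
Since $k\leq d$, we can choose orthogonal $\bar y_1,\dots,\bar y_k\in V_{12}$ with
$\norm{\bar y_\ell}^2=2/k$. Then $S(\bar y)=\bar x$ and $\lambda\circ\bar y=0$, so
$(\bar x,\bar y,0,\lambda)$ is a KKT quadruple. Write an arbitrary $y\in\E^k$ as
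\[
y_\ell=\alpha_\ell c_1+\beta_\ell c_2+t_\ell+u_\ell+u'_\ell+s_\ell ,
\]
with $\alpha,\beta\in\R^k$, $t_\ell\in V_{12}$, $u_\ell\in\bigoplus_{j>2}V_{1j}$,
$u'_\ell\in\bigoplus_{j>2}V_{2j}$ and $s_\ell\in V(\bar x,0)$. Then
\begin{align}
\inner{\lambda}{S(y)}&=\inner{\alpha+\beta}{\alpha-\beta}
+\tfrac32\norm{u}^2+\tfrac12\norm{u'}^2+2\norm{s}^2,\label{eq:obj}\\
\pi S(y)&=\textstyle\sum_\ell(\alpha_\ell+\beta_\ell)t_\ell+2\,u\bullet u' .\label{eq:con}
\end{align}
For $y$ near $\bar y$, the $t_\ell$ are uniformly linearly independent. So
$\pi S(y)=0$ implies $\norm{\alpha+\beta}\leq C\norm{u}\norm{u'}$ for a constant $C$.
Then \eqref{eq:obj} is nonnegative as soon as $C\norm{\alpha-\beta}\leq1$, which
holds near $\bar y$. Thus $(\bar x,\bar y)$ is a local minimum.

Next, decompose a direction $w$ admissible in \eqref{SONC} in the same way. It
satisfies $0=2\pi(\bar y\bullet w)=\sum_\ell(\alpha_\ell+\beta_\ell)\bar y_\ell$.
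Hence $\alpha+\beta=0$, and \eqref{eq:obj} gives $\inner{\lambda}{S(w)}\geq0$.

(c) A root $y$ of $\bar x$ has $u=u'=s=0$. If it is near $\bar y$, then
\eqref{eq:con} forces $\alpha+\beta=0$, that is, $y\in U^k$. Since
$\dim U=d+1>k$, some nonzero $a\in U$ is orthogonal to all $y_\ell$. By
\eqref{eq:spin}, $a\in\N(y)\cap V(\bar x,1)$.
\end{proof}

This completes the answer to our question.

\begin{theorem}\label{thm:main}
Let $\E$ be a Euclidean Jordan algebra with Peirce constant $d$, and let
$k\geq1$. Each of the following conditions implies the others.
\begin{enumerate}[label=(\roman*)]
\item $k\geq d+1$.
\item For all $f,g,h$, if $(x,y)$ is a local minimum of \eqref{P2}, then $x$ is a
local minimum of \eqref{P1}.
\item For all $f,g,h$, if $(x,y,\mu,\lambda)$ is a KKT quadruple satisfying
\eqref{SONC}, then $(x,\mu,\lambda)$ is a KKT triple.
\item For some $C$, we have
$\operatorname{dist}(y,S^{-1}(z))\leq C\norm{S(y)-z}^{1/2}$ for all $y\in\E^k$ and
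$z\in\K$.
\item For every $z\in\K$, the regular roots are dense in $S^{-1}(z)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (i) implies (iii), (iv) and (v) by Proposition~\ref{prop:kkt},
Theorem~\ref{thm:eb} and Theorem~\ref{thm:dense}. The proof of
Corollary~\ref{cor:local} shows that (iv) implies (ii). By
Proposition~\ref{prop:ex}, each of (ii), (iii) and (v) implies (i).
\end{proof}

\section{Concluding remarks}\label{sec:conc}
One Jordan square covers a symmetric cone, but $d+1$ squares are needed to
preserve local minima, and they suffice in every rank. Since $S$ acts block by
block, each block of a product cone can be given its own number of squares.

One limitation remains for every $k$ when $d\geq1$: nonregular roots do not
disappear. For example, $y=(e-2c_1,0,\dots,0)$ is a root of $e$ with
$V_{12}\subseteq\N(y)$. Take a nonzero $t\in V_{12}$, $f(x)=-\inner{t}{x}^2$ and
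$g(x)=x$. With $\lambda=0$, condition \eqref{SONC} holds at $(e,y)$, while
SONC-NSCP fails at $e$. So the conclusion of Proposition~\ref{prop:kkt} cannot be
raised to second order at all roots, in contrast with the factorization
$FF^\top$ of \cite{DW25}. It can be raised on the open dense set of
Theorem~\ref{thm:dense}.

We have not tried to optimize the constant in Theorem~\ref{thm:eb}, and we do
not know whether it can be made independent of $r$ when $S(y)-z$ is measured in
the trace norm. We have also not tested whether the additional variables pay
off in computations.

\end{document}
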